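\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\rh}{r_{1/2}}
\newcommand{\Algo}{\texttt{Nested-GT}}

\title{\bf The Round Complexity of Decentralized Minimax Optimization\\ with Local Updates on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic nonconvex-strongly-concave minimax optimization by $n$ clients on a graph, with $K$ local gradient queries per communication round. We give one formula $T^\star$ for the number of rounds needed to find an $\eps$-stationary point. It covers every connected graph, every $K$, every noise level and every degree of second-order heterogeneity, and it depends on the graph only through the sizes of its balls. Every zero-respecting algorithm needs $\Omega(T^\star/\log n)$ rounds. A multilevel gradient tracking method attains $T^\star$ up to logarithms on vertex-transitive graphs, grids and expanders. On all other graphs it loses at most an arbitrarily small power of the condition number $\kappa$ in addition. We also determine, up to logarithms, the worst case over networks with mixing parameter $p$. In particular, the term $\kappa^3/(p^2\eps^2)$ in the guarantee of \texttt{K-GT-Minimax} drops to $\sqrt\kappa/(\sqrt p\,\eps^2)$ under the same assumptions, and the formula tells how far below this level local updates can go.
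\end{abstract}

\section{Introduction}
Consider $n\ge2$ clients, placed at the vertices of a connected graph, that jointly solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y),\qquad f=\frac1n\sum_{i=1}^n f_i .
\end{equation}
Client $i$ can sample gradients of $f_i$ only. Each $f_i$ is $L$-smooth and $\mu$-strongly concave in $y$, and may be nonconvex in $x$. This is the \emph{nonconvex-strongly-concave} (NC-SC) setting of robust and adversarial federated learning. With $\Phi(x)=\max_yf(x,y)$, the goal is a point satisfying $\E\|\nabla\Phi(x)\|^2\le\eps^2$.

Let $\kappa=L/\mu$, let $\sigma^2$ bound the gradient variance, and let $p$ be the mixing parameter of the network. The main theorem of Li~\cite{Li24} states that \texttt{K-GT-Minimax} reaches this goal in $T$ rounds of $K$ local updates, where
\begin{equation}\label{eq:source}
T=O\Big(\frac{\sigma^2}{nK\eps^4}+\frac{\sigma}{p^2\sqrt K\eps^3}+\frac{\kappa^3}{p^2\eps^2}\Big)L\mathcal H_0,
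\qquad K=\Omega\Big(\Big(1+\frac{\kappa}{\sqrt{np}}\Big)\frac\sigma\eps\Big),
\end{equation}
and $\mathcal H_0$ is an initial potential that includes the primal gap. Here local updates only average out noise. The last term does not fall with $K$, even if all clients hold the same function, and it sees the network through a single number. We ask for the best possible $T$ on a given graph, with a given $K$ and a given amount of heterogeneity.

\paragraph{Related Work.}
Among distributed NC-SC methods, Dec-FedTrack~\cite{GRAP24} has the same $\kappa^3\eps^{-2}$ round bound as \cite{Li24}. DREAM~\cite{CYL24} needs order $\kappa^2p^{-1/2}\eps^{-2}$ rounds under mean-squared smoothness. With a server, FESS-GDA~\cite{SHZS24} needs order $\kappa\eps^{-2}$ rounds.

On a single machine, the complexity with exact gradients is $\widetilde\Theta(\sqrt\kappa\eps^{-2})$~\cite{LJJ20,ZYG21,LTZJ21}. The stochastic term $\kappa\sigma^2\eps^{-4}$ of SAPD+~\cite{ZAG22} was recently shown to be necessary~\cite{Zho26,ZWY26,WZZ26}, and \cite{WZZ26} characterizes the single-machine problem up to logarithms. These results count queries, and do not say how many of them can be made in parallel or without communication.

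Second-order similarity is known to save communication in convex minimization~\cite{SSZ14,AS15,KBB22} and in convex-concave problems~\cite{BSRG21,ZYL24}. For identical clients, Woodworth et al.~\cite{WBSS21} settled the trade-off between rounds and local steps in convex minimization with a server. Tyurin and Richt\'arik~\cite{TR24} treated nonconvex minimization on general networks, with separate results for identical and for arbitrarily different functions. The closest works to ours are \cite{WZZ26}, \cite{KBB22} and \cite{TR24}.

\paragraph{Our Contribution.}
We prove upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}) that identify the round complexity of \eqref{eq:problem} on each graph. They also give the worst case in terms of $(n,p)$, which improves \eqref{eq:source} with no extra assumption on the problem and no lower limit on $K$. Two constructions drive the proofs. The algorithm tracks gradients over nested balls, and consults each ball only as often as its influence on the objective requires. The hard instance uses dual chains with unequal weights, so that one function forces both frequent visits to the bulk of the network and long stochastic computations between the visits.

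Several ingredients are borrowed. The proximal outer loop with a final refinement follows \cite{LJJ20,ZAG22,WZZ26}. The linear correction is that of \cite{SSZ14,KKM20,LLKS24}. The accelerated step is a stochastic minimax version of \cite{MS13,KBB22}, and recursive regularization comes from \cite{All18,CL24}. Sampling near a chosen leader is the idea of \cite{TR24}. The lower bound uses zero-chains with hidden coordinates~\cite{CDHS20,ACD23}, dual paths~\cite{LTZJ21,ZYG21} with clipped links~\cite{WGY26,WZZ26}, and the splitting of a chain between distant clients~\cite{AS15,SBB17}.

\paragraph{Notations.}
We write $z=(x,y)$, use $\|\cdot\|$ for the Euclidean norm, and set $\rms{X}=(\E\|X\|^2)^{1/2}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The graph has distance $\dist$ and diameter $D$, and $B(v,r)$ is the set of clients within distance $r$ of $v$. Radii are nonnegative integers. The letters $c,C$ denote positive absolute constants that may change from line to line.

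\section{Settings and Main Results}
All clients know a starting point $z^{\rm in}=(x^{\rm in},y^{\rm in})$ and a bound $\Gamma_0\ge\|\nabla f(z^{\rm in})\|$, which enters only through logarithms. The assumptions below are those of \cite{Li24}, except that we do not need second derivatives.

\begin{assumption}[Initial Gap]\label{as:1}
$\Phi(x^{\rm in})-\inf\Phi\le\Delta<\infty$.
\end{assumption}
\begin{assumption}[Smoothness and Strong Concavity]\label{as:2}
Every $f_i$ is $L$-smooth in $z$ and $\mu$-strongly concave in $y$.
\end{assumption}
\begin{assumption}[Stochastic Gradients]\label{as:3}
A query of client $i$ at $z$ uses a fresh independent sample and returns a vector with mean $\nabla f_i(z)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Mixing]\label{as:4}
The edges of the graph are the positive off-diagonal entries of a symmetric, nonnegative, doubly stochastic matrix $W$ with $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}^2\le1-p$, where $p\in(0,1]$.
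\end{assumption}

In one \emph{round}, each client makes at most $K$ adaptive queries and then sends a message to each neighbor. We measure heterogeneity by a number $\delta\in[0,2L]$ such that
\begin{equation}\label{eq:delta}
f_i-f\ \text{ is $\delta$-smooth for every } i .
\end{equation}
This is no restriction, since $\delta=2L$ is always valid. The differences $\nabla f_i-\nabla f$ may be arbitrarily large. Define
\[
N=\frac{L\Delta}{\eps^2},\qquad S=\frac{\kappa\sigma^2}{K\eps^2},\qquad
\varphi(t)=\min\{t,\sqrt t\},\qquad \varphi_\delta=\varphi(\delta/\mu),\qquad
\alpha_v(r)=1-\frac{|B(v,r)|}{n}.
\]
Each client $v$ has a \emph{heterogeneity cost} and a \emph{computation cost},
\[
H_v=\max_{r\ge0}\ (r+1)\,\varphi\Big(\frac{\alpha_v(r)\,\delta}{\mu}\Big),\qquad
\Lambda_v=\min_{r\ge0}\Big\{\sqrt\kappa\,r+\frac{\sqrt\kappa/K+S}{|B(v,r)|}\Big\}.
\]
The round complexity is governed by
\begin{equation}\label{eq:Tstar}
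\boxed{\ T^\star=D+\frac{L\Delta}{\eps^2}\,\min_v\,(H_v+\Lambda_v).\ }
\end{equation}
Finally, let $\rh\ge1$ be the smallest radius of a ball with more than $n/2$ clients, and put $\vartheta=\min\{\kappa,D/\rh\}$.

Our method, \Algo, is Algorithm~\ref{alg}. It is run by a leader $v$, and $g_r$ denotes the average of the $f_i$ over $B(v,r)$. The routine $\mathsf{Call}(r,z,s)$ estimates $\nabla g_r(z)$ with variance at most $s^2$. The routine $\mathsf{Solve}(F,z,\rho,\zeta)$ reduces $\|\nabla F\|$ by the factor $\rho$, up to an error $\zeta$. Section~\ref{sec:proof} specifies both routines and all parameters. Every message is one vector of $\R^{d_x+d_y}$, sent along an edge of a shortest-path tree.

\begin{algorithm}[t]
\caption{Gradient tracking over nested balls (\Algo)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} leader $v$; radius $R$; radii $R_i$ and periods $M_i$ for $i\in\cI$; integers $I,\bar N$; tolerance $\zeta$
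\State Write $F_t(z)=f(z)+L\|x-\bar x_t\|^2$ and set $\bar x_0=x^{\rm in}$
\State $z_0=\mathsf{Solve}\big(F_0,\ z^{\rm in},\ \zeta/(2\zeta+\Gamma_0),\ \zeta\big)$
\For{$t=1,\dots,\bar N-1$}
\For{each $i\in\cI$ such that $M_i$ divides $t-1$}
\State $\mathbf c_i=\mathsf{Call}(R_{i+1},z_{t-1},\zeta/I)-\mathsf{Call}(R_i,z_{t-1},\zeta/I)$ \Comment{refresh one correction}
\EndFor
\State $\bar x_t=x_{t-1}$ and $\widetilde F_t(z)=g_R(z)+\langle\sum_{i\in\cI}\mathbf c_i,z\rangle+L\|x-\bar x_t\|^2$
\State $z_t=\mathsf{Solve}\big(\widetilde F_t,\ z_{t-1},\ 1/(150\kappa),\ \zeta\big)$ \Comment{uses only $B(v,R)$}
\EndFor
\State Draw $\cT$ uniformly from $\{0,\dots,\bar N-1\}$
\State \textbf{Output:} the primal part $x_{\rm out}$ of $z_{\rm out}=\mathsf{Solve}\big(F_\cT,\ z_\cT,\ 1/(16\kappa^{3/2}),\ \eps/(16\kappa)\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Round Complexity of \Algo]\label{thm:upper}
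Suppose that Assumptions~\ref{as:1}--\ref{as:4} and \eqref{eq:delta} hold, that $K\ge1$, and that $\eps^2\le\mu\Delta$. Fix any integer $J\ge1$. With suitable parameters, Algorithm~\ref{alg} achieves $\E\|\nabla\Phi(x_{\rm out})\|^2\le\eps^2$ within
\begin{equation}\label{eq:graph}
T=\tO\big(\vartheta^{1/J}\,T^\star\big)
\end{equation}
rounds. The parameters can also be chosen so that
\begin{equation}\label{eq:spectral}
T=\tO\bigg(\frac1{\sqrt p}+\frac{L\Delta}{\eps^2}\bigg[\frac{\varphi_\delta}{\sqrt p}+\frac{\sqrt\kappa}{K}+\frac Sn
+\min\Big\{S,\ \kappa^{1/4}\sqrt S,\ \sqrt{\frac\kappa p}\Big\}\bigg]\bigg).
\end{equation}
Here $\tO$ hides a polynomial in $\log(n+\kappa+\Gamma_0/\eps)$ that depends only on $J$.
\end{theorem}

For the lower bound we take $z^{\rm in}=0$. A query \emph{precedes} another if it is made earlier by the same client, or at least $d$ rounds earlier by a client at distance $d\ge1$. The output is produced by a client fixed in advance, and counts as a query of round $T+1$. A possibly randomized algorithm is \emph{zero-respecting} if every nonzero coordinate of a query is nonzero in the answer to some preceding query. Message sizes are unrestricted. Gossip and gradient tracking methods are of this kind, and so is Algorithm~\ref{alg}.

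\begin{theorem}[Lower Bound on Every Graph]\label{thm:lower}
Fix a connected graph, $K\ge1$, $\sigma\ge0$ and $\delta\in[0,2L]$, and let $\kappa\ge C$ and $N\ge C\log(2n)$. Suppose that a zero-respecting algorithm with $T$ rounds achieves $\E\|\nabla\Phi(x_{\rm out})\|^2\le\eps^2$ on all twice differentiable instances, of any dimension, that satisfy Assumptions~\ref{as:1}--\ref{as:3}, \eqref{eq:delta} and $\|\nabla f(0)\|\le\eps$. Then
\[
T\ge\frac{c\,T^\star}{\log(2n)} .
\]
\end{theorem}

The two theorems match up to logarithms whenever $\vartheta$ is polylogarithmic. This covers graphs of polylogarithmic diameter, paths, and grids of fixed dimension. It also covers vertex-transitive graphs, where any two balls of radius $\rh$ meet and hence $\vartheta\le2$. On any other graph the remaining factor is at most $\kappa^{1/J}$, with $J$ as large as we like. Moreover, Lemma~\ref{lem:expander} gives networks on which $T^\star$ is at least a constant times the expression in \eqref{eq:spectral}. Thus \eqref{eq:spectral} is optimal up to logarithms as a bound in $n$ and $p$.

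To compare with \eqref{eq:source}, take $\delta=2L$. Then \eqref{eq:spectral} gives, for every $K\ge1$,
\[
T=\tO\Big(\frac{\kappa\sigma^2}{nK\eps^4}+\frac{\sqrt\kappa}{\sqrt p\,\eps^2}\Big)L\Delta .
\]
The first term of \eqref{eq:source} is printed without the factor $\kappa$, although the comparison table of \cite{Li24} includes it. The factor is necessary, by \cite{Zho26,ZWY26,WZZ26} or by Theorem~\ref{thm:lower} and $\Lambda_v\ge S/n$. Table~\ref{tab} lists further comparisons. Beyond this special case, the formula shows three effects.
\begin{itemize}
\item \emph{The limit of local updates.} As $K\to\infty$, $T^\star$ tends to $D+N\min_vH_v$. On a vertex-transitive graph this has order $D(1+N\varphi_\delta)$. The gain over $DN\sqrt\kappa$ grows like $\delta^{-1/2}$ as $\delta$ falls to $\mu$, and like $\delta^{-1}$ below $\mu$, until only the term $D$ is left.
\item \emph{An intermediate regime.} On a ring, $\Lambda_v$ has order $\sqrt\kappa/K+S/n+\min\{S,\kappa^{1/4}\sqrt S\}$. For $\sqrt\kappa\le S\le n^2\sqrt\kappa$ it decays only like $K^{-1/2}$, and it is best to sample on a proper arc.
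\item \emph{Remote minorities are cheap.} Attach a path with $\ell\le n/2$ vertices to a clique. If $n\ge\ell^2\sqrt\kappa$, then $T^\star=O(\ell+N(\sqrt\kappa+S/n))$ even for $\delta=2L$. Neither the diameter nor $p^{-1/2}$ multiplies $\eps^{-2}$.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|cc|c}
\toprule
Algorithm & Queries per client & Rounds & Setting\\
\midrule
\texttt{K-GT-Minimax}~\cite{Li24} & $\kappa/(n\eps^4)$ & $\kappa^3/(p^2\eps^2)$ & graph\\
DREAM~\cite{CYL24} & $\kappa^3/\eps^3$ & $\kappa^2/(\sqrt p\,\eps^2)$ & graph, mean-squared smooth\\
FESS-GDA~\cite{SHZS24} & $\kappa^2/(n\eps^4)$ & $\kappa/\eps^2$ & server\\
\midrule
\Algo, moderate $K$ & $\kappa/(n\eps^4)$ & $\sqrt\kappa/(\sqrt p\,\eps^2)$ & graph\\
\Algo, large $K$ & $\kappa/\eps^4$ & $\min\{\delta/\mu,\sqrt{\delta/\mu}\}/(\sqrt p\,\eps^2)$ & graph\\
\bottomrule
\end{tabular}
\caption{Leading terms as $\eps\to0$, without logarithms and without the factors $L\Delta$ and $\sigma$. The last two rows are two points on the trade-off \eqref{eq:spectral}.}\label{tab}
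\end{table}

\section{Proof of Main Theorems}\label{sec:proof}
The function $\varphi$ is increasing and satisfies $\varphi(at)\ge a\varphi(t)$ for $a\in[0,1]$. Since $\alpha_v(\rh-1)\ge1/2$ and $\alpha_v(r)=0$ for $r\ge D$, every client $v$ satisfies
\begin{equation}\label{eq:Hrange}
\tfrac12\rh\,\varphi_\delta\le H_v\le D\varphi_\delta .
\end{equation}
The lemmas of this section are proved in Appendix~\ref{app:A}.

\subsection{The upper bound}
Replacing $L$ by $64L$ changes the claimed bounds by constant factors, so we assume $\delta\le L/32$. Fix a leader $v$ and a radius $r_0\le D$ that attains $\Lambda_v$. We use the following notions.
\begin{itemize}
\item The \emph{surrogate error}, the \emph{latency} and the \emph{sampling price} are
\[
\delta_r=4\alpha_v(r)\delta\le\frac L8,\qquad \ell_r=r+\frac1{K|B(v,r_0)|},\qquad \nu=\frac{\sigma^2}{K|B(v,r_0)|}.
\]
\item For $r\ge r_0$ and $\lambda\in[\mu,2L]$, the class of \emph{subproblems} $\cF_r(\lambda)$ consists of the functions
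\[
F(z)=g_r(z)+L\|x\|^2-\tfrac{\lambda-\mu}2\|y\|^2+(\text{an affine function known to the leader}).
\]
Such an $F$ is $3L$-smooth, $L$-strongly convex in $x$ and $\lambda$-strongly concave in $y$. Note that $g_D=f$.
\item A \emph{solver} for $\cF_r(\lambda)$ takes $F$ in this class, a point $z$, and numbers $\rho\in(0,\frac12]$ and $\zeta>0$. It returns $z^+$ with
\begin{equation}\label{eq:solver}
\rms{\nabla F(z^+)}\le\rho\|\nabla F(z)\|+\zeta .
\end{equation}
If $F$ and $z$ depend on earlier samples, then conditioning and Minkowski's inequality give \eqref{eq:solver} with $\rms{\nabla F(z)}$ on the right.
\item The \emph{cost} of a routine is a deterministic bound on its rounds, where a query made by the leader alone counts as $1/K$. In the cost of a solver, $\tO$ hides a polynomial in $\log(n\kappa/\rho)$.
\end{itemize}
Consecutive queries of the leader are packed $K$ to a round. Rounding up adds at most one round for each call of positive radius, and one round at the end, so it affects only constants.

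We first record the quality and the price of the surrogates $g_r$.

\begin{lemma}\label{lem:call}
For $r\le r'$, the function $g_{r'}-g_r$ is $\delta_r$-smooth. For $r\ge r_0$, there is a routine $\mathsf{Call}(r,z,s)$ of cost $O(\ell_r+\nu/s^2)$ that gives the leader an unbiased estimate of $\nabla g_r(z)$ with variance at most $s^2$.
\end{lemma}

Subproblems with large $\lambda$ can be solved directly, or by tracking from a smaller ball.

\begin{lemma}\label{lem:easy}
Let $r_0\le r\le r'$.
\begin{enumerate}
\item[(a)] For $\lambda\in[L,2L]$, the class $\cF_r(\lambda)$ has a solver of cost $\tO(\ell_r+\nu/\zeta^2)$.
\item[(b)] Let $\max\{\mu,8\delta_r\}\le\lambda\le2L$. If $\cF_r(\lambda)$ has a solver of cost $\tO(X+\nu/\zeta^2)$, then $\cF_{r'}(\lambda)$ has one of cost $\tO(X+\ell_{r'}+\nu/\zeta^2)$.
\end{enumerate}
\end{lemma}

Acceleration extends a solver to small $\lambda$. The sampling term grows only by logarithms.

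\begin{lemma}\label{lem:acc}
Let $r\ge r_0$, $A\ge0$ and $0\le\gamma_0\le L$. Suppose that $\cF_r(\lambda)$ has a solver of cost $\tO(A/\sqrt\lambda+\ell_r+\nu/\zeta^2)$ whenever $\max\{\mu,\gamma_0\}\le\lambda\le2L$. Then for every $\lambda\in[\mu,2L]$ it has a solver of cost
\[
\tO\Big(\frac{A+\ell_r\sqrt{\gamma_0}}{\sqrt\lambda}+\ell_r+\frac\nu{\zeta^2}\Big).
\]
\end{lemma}

Let $I=\lceil\log_2(D+1)\rceil$, and let $R\le D$ be the smallest radius with $R\ge r_0$ and $\delta_R\le\mu/(100I)$. Alternating the last two lemmas along nested balls gives the routine $\mathsf{Solve}$.

\begin{lemma}\label{lem:nested}
Let $H\ge H_v$, and put $\vartheta_H=\max\{1,\min\{\kappa,D\varphi_\delta/H\}\}$, with $\vartheta_H=1$ if $\delta=0$. Then $\cF_R(\mu)$ has a solver of cost
$\tO(\sqrt\kappa\,\ell_{r_0}+\vartheta_H^{1/J}H+\nu/\zeta^2)$.
The class $\cF_D(\mu)$ has a solver with the same cost bound plus $\tO(D)$.
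\end{lemma}

Inside the main loop, the clients outside $B(v,R)$ act only through stale corrections. Set $R_i=2^i(R+1)-1$ and $\cI=\{i\ge0:R_i<D\}$, so that $|\cI|\le I$. The remaining parameters are
\begin{equation}\label{eq:params}
\bar N=\lceil100N\rceil,\qquad \zeta^2=\frac{\mu\Delta}{36\bar N},\qquad
M_i=\min\Big\{\bar N,\Big\lfloor\frac{\mu}{100I\delta_{R_i}}\Big\rfloor\Big\}\ge1,
\end{equation}
with $M_i=\bar N$ if $\delta_{R_i}=0$. Let $z_t^*=(x_t^*,y_t^*)$ be the saddle point of $F_t$, and define $\|z\|_*^2=L\|x\|^2+\mu\|y\|^2$. In this norm the descent of the outer loop pays for the movement of both variables, and hence for the staleness.

\begin{lemma}\label{lem:outer}
With the parameters \eqref{eq:params},
\[
\sum_{t<\bar N}L\,\E\|x_t^*-\bar x_t\|^2\le\Big(\frac{20}9\Big)^2\Delta,\qquad
\sum_{t<\bar N}\E\|z_t-z_t^*\|_*^2\le\Big(\frac{11}9\Big)^2\Delta .
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
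\emph{Accuracy.} By Lemma~\ref{lem:saddle}, for every $z$ and $t$,
\[
\|\nabla\Phi(x)\|\le2L\|x-\bar x_t\|+(1+\kappa)\|\nabla F_t(z)\|\le2L\|x_t^*-\bar x_t\|+4\kappa\|\nabla F_t(z)\| .
\]
Lemma~\ref{lem:outer} and $\bar N\ge100L\Delta/\eps^2$ give $2L\rms{x_\cT^*-\bar x_\cT}\le\eps/2$ and
\[
\rms{\nabla F_\cT(z_\cT)}\le\frac{3L}{\sqrt\mu}\cdot\frac{11}9\sqrt{\Delta/\bar N}\le\sqrt\kappa\,\eps .
\]
The last solve therefore ensures $\rms{\nabla F_\cT(z_{\rm out})}\le\eps/(8\kappa)$. Hence $\rms{\nabla\Phi(x_{\rm out})}\le\eps$.

\emph{Cost.} Let $H\ge H_v$. Since $\zeta^{-2}=O(\kappa/\eps^2)$, we have $\sqrt\kappa\,\ell_{r_0}+\nu/\zeta^2=O(\Lambda_v)$. By Lemma~\ref{lem:nested}, all solves together cost
\[
\tO\big(D+N(\vartheta_H^{1/J}H+\Lambda_v)+\kappa^2\nu/\eps^2\big).
\]
The last term is at most $N\Lambda_v$, because $\eps^2\le\mu\Delta$ means $\kappa\le N$.

The correction $\mathbf c_i$ is refreshed at most $\min\{\bar N,\,2+200I\bar N\delta_{R_i}/\mu\}$ times, at cost $O(R_i+1+I^2\nu/\zeta^2)$ each. Since $\alpha_v(R_i)\delta/\mu\le1$, we have
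\[
(R_i+1)\delta_{R_i}/\mu=4(R_i+1)\varphi(\alpha_v(R_i)\delta/\mu)\le4H .
\]
All refreshes thus cost $\tO(D+NH+N\Lambda_v)$, and in total
\begin{equation}\label{eq:total}
T=\tO\big(D+N(\vartheta_H^{1/J}H+\Lambda_v)\big).
\end{equation}
To get \eqref{eq:graph}, take the best $v$ and $H=H_v$. Then $\vartheta_H=O(\vartheta)$ by \eqref{eq:Hrange}.

To get \eqref{eq:spectral}, take $H=D\varphi_\delta$, so that $\vartheta_H=1$. Connectivity gives $|B(v,r)|\ge\min\{r+1,n\}$. Trying $r=0$, $r=\lfloor\kappa^{-1/4}\sqrt S\rfloor$ and $r=D$ shows that
\[
\Lambda_v\le\frac{\sqrt\kappa}K+\frac Sn+\min\{S,\ 2\kappa^{1/4}\sqrt S,\ \sqrt\kappa D\}.
\]
Insert this and $D=\tO(p^{-1/2})$ (Lemma~\ref{lem:diam}) into \eqref{eq:total}. \qed

\subsection{The lower bound}
We return to the original $L$. Given an ordering of the coordinates of $z$, let $\prog(z)$ be the index of the last nonzero one, with $\prog(0)=0$. All hard instances come from one family.

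\begin{lemma}\label{lem:chain}
Let $\kappa\ge C$, $0<h\le\kappa$ and $\min\{1,\varphi(h)\}N\ge C$. There are integers $P\ge\max\{2,c\varphi(h)N\}$ and $k\ge1$ with $Pk\ge c\sqrt\kappa N$, a sum $f=f^0+\sum_{l=1}^P\pi_l$ of $C^2$ functions, an ordering of the coordinates, and a set of \emph{marked} coordinates, with the following properties.
\begin{enumerate}
\item[(a)] $f$ is $(L/2)$-smooth, $f^0$ is $\mu$-strongly concave in $y$, $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla f(0)\|\le\eps$. The last coordinate is primal, and $\|\nabla\Phi(x)\|\ge2\eps$ whenever it is zero.
\item[(b)] The \emph{private link} $\pi_l$ is a concave, $h\mu$-smooth function of two unmarked dual coordinates $j_l-1$ and $j_l$, with $\nabla\pi_l(0)=0$. These pairs are disjoint and $j_1<\dots<j_P$. There are exactly $k$ marked coordinates before the first pair, $k$ between any two consecutive pairs, and none after the last.
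\item[(c)] Let $j=\prog(z)+1$. Then $\prog(\nabla f^0(z))\le j$. If $j\in\{j_1,\dots,j_P\}$, then $\partial_jf^0(z)=0$. If $j$ is marked, then $|\partial_jf^0(z)|\le G$, where $G=C\eps\kappa^{-1/4}$.
\end{enumerate}
\end{lemma}

We hand the private links to chosen clients and hide the marked coordinates behind noise. This produces three obstructions.

\begin{lemma}\label{lem:obs}
Under the hypotheses of Theorem~\ref{thm:lower}:
\begin{enumerate}
\item[(i)] $T\ge D/2$.
\item[(ii)] If $a>0$ and the sets $A,A'$ each contain at least $an$ clients, then $T\ge cN\varphi(a\delta/\mu)\dist(A,A')$.
\item[(iii)] If $|A|\ge n/2$, then $T\log(2n)\ge cN\min_v\{\varphi_\delta\dist(v,A)+\Lambda_v\}$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $A=B(u,\rh)$ be a ball with more than $n/2$ clients. We first show that
\begin{equation}\label{eq:Hu}
NH_u\le CT\log(2n).
\end{equation}
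Consider a radius $r$ with $\alpha_u(r)>0$. If $r\ge2\rh$, then $A$ and the complement of $B(u,r)$ each have at least $\alpha_u(r)n$ clients, and their distance is at least $(r+1)/2$. Part (ii) then gives $N(r+1)\varphi(\alpha_u(r)\delta/\mu)\le CT$. If $r<2\rh$, the same quantity is at most $2N\rh\varphi_\delta$. This is at most $CT\log(2n)$, by part (ii) applied to the sets of Lemma~\ref{lem:sep}. So \eqref{eq:Hu} holds.

Now take any $v$ and let $d=\dist(v,u)\le\dist(v,A)+\rh$. The radii $r<2d$ contribute at most $2d\varphi_\delta$ to $H_v$. For $r\ge2d$ we have $\alpha_v(r)\le\alpha_u(r-d)$ and $r+1\le2(r-d+1)$, so these radii contribute at most $2H_u$. With \eqref{eq:Hrange} we obtain
\[
H_v\le4H_u+2\varphi_\delta\dist(v,A).
\]
Together with (i), (iii) and \eqref{eq:Hu}, this gives $T^\star\le CT\log(2n)$. \qed

\section{Conclusion}
The number of rounds needed for decentralized NC-SC optimization with local updates is described by \eqref{eq:Tstar}. One term prices the influence of distant data, and another balances parallel sampling against latency. Some questions remain open. We do not know whether the factor $\vartheta^{1/J}$ is needed on graphs whose diameter far exceeds $\rh$. The lower bound is proved for zero-respecting algorithms and general unbiased oracles. The algorithm needs the problem parameters and routes messages on a known static graph instead of multiplying by $W$, and its logarithmic factors have not been optimized.

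\appendix
\section{Deferred Auxiliary Proofs}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:call}}
Write $B=B(v,r)$ and $\alpha=\alpha_v(r)$. Since $\sum_i(f_i-f)=0$,
\[
f-g_r=\frac1{|B|}\sum_{i\in B}(f-f_i)=\frac1{|B|}\sum_{i\notin B}(f_i-f).
\]
This function is smooth with constant $\delta\min\{1,\alpha/(1-\alpha)\}\le2\alpha\delta$. As $\alpha_v$ is nonincreasing, $g_{r'}-g_r$ is $4\alpha\delta$-smooth.

For the call, the leader sends $z$ down a shortest-path tree of $B$. Each client of $B$ averages $\max\{1,\lceil\sigma^2/(|B|s^2)\rceil\}$ answers at $z$. The results are summed up the tree and divided by $|B|$. By independence the variance is at most $s^2$. For $r\ge1$ this takes at most $2r+2+\nu/s^2$ rounds. For $r=0$ we have $|B(v,r_0)|=1$, and the cost is at most $1/K+\nu/s^2$. \qed

\subsection{Proof of Lemma~\ref{lem:easy}}
(a) The operator $\mathcal G=(\nabla_xF,-\nabla_yF)$ is $L$-strongly monotone and $3L$-Lipschitz. Hence the map $z\mapsto z-\mathcal G(z)/(9L)$ contracts by the factor $\sqrt{8/9}\le17/18$, and it fixes the saddle point $z^*$. Iterate it using calls of variance $s^2$. Then
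\[
\rms{z_{j+1}-z^*}\le\tfrac{17}{18}\rms{z_j-z^*}+\tfrac s{9L}.
\]
By Lemma~\ref{lem:saddle}, $\rms{\nabla F(z_j)}\le3(17/18)^j\|\nabla F(z_0)\|+6s$. Take $s=\zeta/6$ and $O(\log(1/\rho))$ steps.

(b) Let $F\in\cF_{r'}(\lambda)$ and $h=g_{r'}-g_r$. Two calls at $z$ give a vector $\nabla h(z)+e$ with $\rms e\le2s$. The function
\[
\widetilde F=F-h+\langle\nabla h(z)+e,\cdot\rangle
\]
lies in $\cF_r(\lambda)$, and $\nabla\widetilde F(z)=\nabla F(z)+e$. Run the given solver on $\widetilde F$ from $z$ with tolerances $(1/8,s)$. Call the result $z^+$, and put $\xi=\nabla\widetilde F(z^+)$. Then $\rms\xi\le\frac18\|\nabla F(z)\|+\frac54s$.

Since $\delta_r\le\min\{L,\lambda\}/8$, Lemma~\ref{lem:saddle} gives
\[
\|\nabla h(z^+)-\nabla h(z)\|\le\delta_r\|z^+-z\|\le\tfrac18\big(\|\nabla F(z)\|+\|e\|+\|\xi\|\big).
\]
Now $\nabla F(z^+)=\xi+\nabla h(z^+)-\nabla h(z)-e$, so
\[
\rms{\nabla F(z^+)}\le\tfrac18\|\nabla F(z)\|+\tfrac98\big(\rms\xi+\rms e\big)\le\tfrac12\|\nabla F(z)\|+4s .
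\]
Repeat this step $\lceil\log_2(1/\rho)\rceil$ times with $s=\zeta/8$. \qed

\subsection{Proof of Lemma~\ref{lem:acc}}
For $\lambda>L$ there is nothing to prove, so let $\mu\le\lambda\le L$. Let $F\in\cF_r(\lambda)$ have saddle point $z^*$, let $z_0$ be the input, and put $\Gamma=\|\nabla F(z_0)\|$.

\paragraph{Step 1: small distance.}
We first find, within the claimed cost, a point $z^+$ with
\begin{equation}\label{eq:distance}
\lambda\rms{z^+-z^*}\le\rho\Gamma+\zeta .
\end{equation}
Set
\[
\gamma=\max\{\lambda,\gamma_0\}\le L,\qquad \theta^2=\frac{\lambda}{\lambda+\gamma},\qquad \rho'=\frac\rho{28\kappa},\qquad s^2=\frac{\zeta^2}{60\theta}.
\]
Note that $\theta^2\ge\lambda/(2\gamma)\ge1/(2\kappa)$. Starting from $u_0=y_0$, iteration $j$ does the following.
\begin{enumerate}
\item Put $w_j=(y_j+\theta u_j)/(1+\theta)$ and $F^j=F-\frac\gamma2\|y-w_j\|^2\in\cF_r(\lambda+\gamma)$.
\item Run the given solver on $F^j$ from $z_0$ with tolerances $(\rho',s)$. Call the result $z_{j+1}$, and put $\xi_{j+1}=\nabla F^j(z_{j+1})$.
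\item With a fresh call, get an unbiased estimate $\hat q$ of $q=-\nabla_yF(z_{j+1})$ with variance at most $s^2$. Put $u_{j+1}=(1-\theta)u_j+\theta y_{j+1}-(\theta/\lambda)\hat q$.
\end{enumerate}
The function $Q(y)=-\min_xF(x,y)$ is $\lambda$-strongly convex with minimizer $y^*$. Define
\[
V_j=Q(y_j)-Q(y^*)+\frac\lambda2\|u_j-y^*\|^2,\qquad U_j=V_j+\frac{\|\xi_j\|^2}{2\gamma},\qquad \xi_0=0 .
\]
We have $\frac\lambda2\|y_0-y^*\|^2\le Q(y_0)-Q(y^*)\le\max_yF(x_0,y)-\min_xF(x,y_0)\le\Gamma^2/(2\lambda)$. Hence $U_0\le\Gamma^2/\lambda$.

Write $\xi_{j+1}=(\xi_x,\xi_y)$. Then $\xi_x=\nabla_xF(z_{j+1})$ and $y_{j+1}-w_j=-(q+\xi_y)/\gamma$. Strong concavity in $y$ and strong convexity in $x$ give, for all $y$,
\begin{equation}\label{eq:lowermodel}
Q(y)\ge-F(x_{j+1},y)\ge Q(y_{j+1})-\frac{\|\xi_x\|^2}{2L}+\langle q,y-y_{j+1}\rangle+\frac\lambda2\|y-y_{j+1}\|^2 .
\end{equation}
Let $\bar u=(1-\theta)u_j+\theta y_{j+1}$, and let $\E'$ be the expectation over $\hat q$ alone. By convexity of the squared norm,
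\[
\frac\lambda2\E'\|u_{j+1}-y^*\|^2\le\frac{(1-\theta)\lambda}2\|u_j-y^*\|^2+\frac{\theta\lambda}2\|y_{j+1}-y^*\|^2-\theta\langle q,\bar u-y^*\rangle+\frac{\theta^2(\|q\|^2+s^2)}{2\lambda}.
\]
Combine this with \eqref{eq:lowermodel} at $y_j$ and at $y^*$, weighted by $1-\theta$ and $\theta$. Using the identities
\[
(1-\theta)(y_{j+1}-y_j)+\theta(y_{j+1}-\bar u)=(1-\theta^2)(y_{j+1}-w_j),\qquad \frac{1-\theta^2}\gamma=\frac{\theta^2}\lambda=\frac1{\lambda+\gamma},
\]
we obtain
\begin{align}
\E'V_{j+1}&\le(1-\theta)V_j+\frac{\|\xi_x\|^2}{2L}+\frac{-2\langle q,q+\xi_y\rangle+\|q\|^2+s^2}{2(\lambda+\gamma)}\notag\\
&\le(1-\theta)V_j+\frac{\|\xi_{j+1}\|^2+s^2}{2\gamma}.\label{eq:V}
\end{align}
Next, $\|y_0-y^*\|\le\Gamma/\lambda$ and $\|w_j-y^*\|^2\le2V_j/\lambda$. Therefore $\|\nabla F^j(z_0)\|\le2\kappa\Gamma+\gamma\sqrt{2V_j/\lambda}$, and \eqref{eq:solver} yields
\[
\E\|\xi_{j+1}\|^2\le2\rho'^2\big(8\kappa^2\Gamma^2+4\kappa\gamma\,\E V_j\big)+2s^2 .
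\]
Insert this into \eqref{eq:V} and use $8\kappa\rho'^2\le\theta/2$ to get
\[
\E U_{j+1}\le\Big(1-\frac\theta2\Big)\E U_j+\frac{16\kappa^2\rho'^2\Gamma^2+\frac52s^2}{\gamma}.
\]
For $j\ge1$ we have $L\|x_j-x^*\|\le\|\nabla_xF(x_j,y^*)\|\le\|\xi_j\|+L\|y_j-y^*\|$. Hence
\[
\lambda^2\|z_j-z^*\|^2\le2\lambda^2\|\xi_j\|^2/L^2+3\lambda^2\|y_j-y^*\|^2\le6\lambda U_j .
\]
Unrolling the recursion and using $\lambda/\gamma\le2\theta^2$ gives
\[
\lambda^2\E\|z_j-z^*\|^2\le6(1-\theta/2)^j\Gamma^2+384\kappa^2\rho'^2\Gamma^2+60\theta s^2 .
\]
For $j=\lceil(2/\theta)\ln(12/\rho^2)\rceil$ this is at most $\rho^2\Gamma^2+\zeta^2$, which proves \eqref{eq:distance}. The cost is
\[
\tO\Big(\frac1\theta\Big(\frac A{\sqrt{\lambda+\gamma}}+\ell_r+\frac{\theta\nu}{\zeta^2}\Big)\Big)=\tO\Big(\frac{A+\ell_r\sqrt{\gamma_0}}{\sqrt\lambda}+\ell_r+\frac\nu{\zeta^2}\Big).
\]

\paragraph{Step 2: small gradient.}
Let $\lambda_j=2^j\lambda$ for $0\le j\le m$, where $\lambda_m\in(L/2,L]$. Put $F_{(0)}=F$. For $j=0,\dots,m$, apply Step~1 to $F_{(j)}\in\cF_r(\lambda_j)$ from $z_j$, with tolerances
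\[
\bar\rho=\frac\rho{6\kappa(m+2)},\qquad\bar\zeta=\frac\zeta{6(m+2)}.
\]
Call the result $z_{j+1}$, and set $F_{(j+1)}=F_{(j)}-\frac{\lambda_j}2\|y-y_{j+1}\|^2$.

Let $z^*_{(j)}$ be the saddle point of $F_{(j)}$, and put $d_j=\lambda_j\|z_{j+1}-z^*_{(j)}\|$. Since $\|\nabla F_{(j+1)}(z_{j+1})\|=\|\nabla F_{(j)}(z_{j+1})\|\le3\kappa d_j$, we have $\rms{d_{j+1}}\le\frac12\rms{d_j}+\bar\zeta$. Thus $\rms{d_j}\le\bar d:=\bar\rho\Gamma+2\bar\zeta$ for all $j$.

Also $\|\nabla F_{(j+1)}(z^*_{(j)})\|\le d_j$, so $\|z^*_{(j+1)}-z^*_{(j)}\|\le d_j/(2\lambda_j)$ for $j<m$. Consequently
\[
\lambda_j\rms{z_{m+1}-z_{j+1}}\le\bar d\Big(1+\sum_{i=j}^{m-1}\frac{\lambda_j}{2\lambda_i}+\frac{\lambda_j}{\lambda_m}\Big)\le3\bar d .
\]
Finally $\|\nabla F_{(m)}(z_{m+1})\|\le6d_m$, and so
\[
\rms{\nabla F(z_{m+1})}\le6\bar d+\sum_{j<m}\lambda_j\rms{y_{m+1}-y_{j+1}}\le3(m+2)\bar d\le\rho\Gamma+\zeta .
\]
Step~1 was used $m+1\le1+\log_2\kappa$ times, always with $\lambda_j\ge\lambda$. This gives the claimed cost. \qed

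\subsection{Proof of Lemma~\ref{lem:nested}}
Lemma~\ref{lem:easy}(a), followed by Lemma~\ref{lem:acc} with $A=0$ and $\gamma_0=L$, gives solvers for all classes $\cF_{r_0}(\lambda)$. Their cost is $\tO(A_0/\sqrt\lambda+\ell_{r_0}+\nu/\zeta^2)$, with $A_0=\ell_{r_0}\sqrt L$.

Suppose that a bound of this form holds at radius $r$ with coefficient $A$, and let $r'>r$. Apply Lemma~\ref{lem:easy}(b), and then Lemma~\ref{lem:acc} with $\gamma_0=8\delta_r$. Since $\ell_{r'}\le2r'$, the bound holds at radius $r'$ with coefficient $A+r'\sqrt{\delta_r}$. Each such step multiplies the cost by a polylogarithmic factor, and we take at most $J+1$ steps. So for any $r_0\le r_1\le\dots\le r_{J+1}=R$, the class $\cF_R(\mu)$ has a solver of cost
\begin{equation}\label{eq:levels}
\tO\Big(\sqrt\kappa\,\ell_{r_0}+\sum_{j:\,r_j>r_{j-1}}r_j\sqrt{\delta_{r_{j-1}}/\mu}+\ell_R+\nu/\zeta^2\Big).
\end{equation}
If $R=r_0$, this is the first claim.

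Let $R>r_0$. For $r_0\le r<R$, the number $t=\alpha_v(r)\delta/\mu$ exceeds $1/(400I)$, and so does $t=\delta/\mu$. For every such $t$ we have $\sqrt t\le20\sqrt I\varphi(t)$ and $\varphi(t)\ge1/(400I)$. Hence
\begin{equation}\label{eq:threshold}
(r+1)\sqrt{\delta_r/\mu}\le40\sqrt I H\quad(r_0\le r<R),\qquad \sqrt{\delta_{r_0}/\mu}\le40\sqrt I\varphi_\delta,\qquad R\le400IH .
\end{equation}
Choose
\[
r_1=\min\{R,\max\{r_0,\lceil H/\varphi_\delta\rceil\}\},\qquad \omega=(R/r_1)^{1/J},\qquad r_j=\lceil r_1\omega^{j-1}\rceil\quad(j\ge2).
\]
By \eqref{eq:Hrange}, $H/\varphi_\delta\ge1/2$. So if $r_1>r_0$, then $r_1\le2H/\varphi_\delta$, and the term $j=1$ of \eqref{eq:levels} is $O(\sqrt IH)$. For $j\ge2$ we have $r_j\le2\omega r_{j-1}$, so each term is $O(\omega\sqrt IH)$ by \eqref{eq:threshold}. Also $\ell_R=O(IH)$. Finally, since $\varphi_\delta\le\kappa$,
\[
\omega^J\le\max\big\{1,\min\{D,400IH\}\varphi_\delta/H\big\}\le400I\vartheta_H .
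\]
This proves the first claim. The second follows from Lemma~\ref{lem:easy}(b) with $r=R$ and $r'=D$, because $8\delta_R\le\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:outer}}
For $0\le t<\bar N$ define nonnegative numbers by
\[
a_t^2=L\,\E\|x_t^*-\bar x_t\|^2,\qquad e_t^2=\E\|z_t-z_t^*\|_*^2,\qquad d_t^2=\E\|z_t-z_{t-1}\|_*^2,
\]
with $d_t=0$ for $t\le0$. They are finite, by \eqref{eq:solver} and induction. Let $\mathsf A,\mathsf E,\mathsf D$ be the Euclidean norms of these three sequences.

\emph{Descent.} Let $\Psi(\bar x)=\min_x\{\Phi(x)+L\|x-\bar x\|^2\}$. For $\bar x=\bar x_t$ the minimum is attained at $x_t^*$. With $\bar x_{t+1}=x_t$,
\[
\Psi(\bar x_{t+1})\le\Phi(x_t^*)+L\|x_t^*-x_t\|^2=\Psi(\bar x_t)-L\|x_t^*-\bar x_t\|^2+L\|x_t^*-x_t\|^2 .
\]
Since $\inf\Phi\le\Psi\le\Phi$, summing gives
\begin{equation}\label{eq:AE}
\mathsf A\le\sqrt\Delta+\mathsf E .
\end{equation}

\emph{Movement.} We have $\nabla F_t(z_{t-1}^*)=(2L(\bar x_{t-1}-\bar x_t),0)$. By \eqref{eq:mono},
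\[
\|z_t^*-z_{t-1}^*\|_*^2\le2L\|\bar x_t-\bar x_{t-1}\|\,\|x_t^*-x_{t-1}^*\|,
\]
and therefore $\|z_t^*-z_{t-1}^*\|_*\le2\sqrt L\|x_{t-1}-\bar x_{t-1}\|$. It follows that
\[
\big(\E\|z_{t-1}-z_t^*\|_*^2\big)^{1/2}\le m_t:=3e_{t-1}+2a_{t-1}.
\]
Thus $d_t\le e_t+m_t$ and $\mathsf D\le4\mathsf E+2\mathsf A$. Also $\rms{\nabla F_t(z_{t-1})}\le3Lm_t/\sqrt\mu$.

\emph{Staleness.} We have $f-g_R=\sum_{i\in\cI}(g_{R_{i+1}}-g_{R_i})$. At step $t$, the vector $\mathbf c_i$ estimates the gradient of the $i$th summand at one of the points $z_{t-M_i},\dots,z_{t-1}$, with root-mean-square error at most $2\zeta/I$. Hence for $z=z_{t-1}$ and for $z=z_t$,
\[
\rms{\nabla\widetilde F_t(z)-\nabla F_t(z)}\le b_t:=2\zeta+\sum_{i\in\cI}\frac{\delta_{R_i}}{\sqrt\mu}\sum_{j=0}^{M_i-1}d_{t-j}.
\]
The solver guarantee with $\rho=1/(150\kappa)$ gives $\rms{\nabla F_t(z_t)}\le\rho\rms{\nabla F_t(z_{t-1})}+2b_t+\zeta$. By Lemma~\ref{lem:saddle}, for $t\ge1$,
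\[
e_t\le\frac{m_t}{50}+2\sum_{i\in\cI}\frac{\delta_{R_i}}\mu\sum_{j=0}^{M_i-1}d_{t-j}+\frac{5\zeta}{\sqrt\mu}.
\]
The first solve gives $e_0\le2\zeta/\sqrt\mu$. Take Euclidean norms in $t$, and use $\sum_iM_i\delta_{R_i}/\mu\le1/100$ and $\zeta\sqrt{\bar N/\mu}=\sqrt\Delta/6$. This yields
\[
\mathsf E\le\frac{3\mathsf E+2\mathsf A}{50}+\frac{4\mathsf E+2\mathsf A}{50}+\frac56\sqrt\Delta ,
\]
so $\mathsf E\le\mathsf A/10+\sqrt\Delta$. With \eqref{eq:AE} we get $\mathsf A\le\frac{20}9\sqrt\Delta$ and $\mathsf E\le\frac{11}9\sqrt\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}
Let $\psi$ be the even function with $\psi(0)=0$ and $\psi''(t)=\min\{1,\max\{0,4-|t|\}\}$. It is convex and $C^2$, equals $t^2/2$ on $[-3,3]$, and satisfies $|\psi'|\le4$. Fix a nondecreasing $C^2$ function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $L_0=L/C_0$ and $\kappa_0=L_0/\mu\ge1$, where the absolute constant $C_0$ is chosen in Step~3.

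\paragraph{Step 1: one stage.}
A stage is a path with nodes $0,\dots,M$, masses $w_j>0$ that sum to $1$, and resistances $\varrho_1,\dots,\varrho_M>0$ on its edges. For $|a|,|b|\le1$ consider
\[
\mathcal E(t)=\frac{(t_0-a)^2}2+\frac{(t_M-b)^2}2+\sum_{j=1}^M\frac{(t_j-t_{j-1})^2}{2\varrho_j}+\frac12\sum_{j=0}^Mw_jt_j^2 .
\]
Let $Y$ be the inverse of the Hessian of $\mathcal E$, and let $\beta=Y_{0M}$. Then
\begin{equation}\label{eq:minE}
\min\mathcal E=\tfrac12(1-Y_{00})a^2+\tfrac12(1-Y_{MM})b^2-\beta ab .
\end{equation}
Summing the optimality conditions at the nodes $0,\dots,j-1$ shows that the minimizer satisfies
\begin{equation}\label{eq:flux}
\frac{t_j-t_{j-1}}{\varrho_j}=t_0-a+\sum_{l<j}w_lt_l\qquad(1\le j\le M).
\end{equation}
Clipping all $t_j$ to $[-1,1]$ does not increase $\mathcal E$. So the minimizer has $|t_j|\le1$, and the quantities in \eqref{eq:flux} lie in $[-3,3]$.

For $(a,b)=(0,1)$ the minimizer is the last column of $Y$, so $t_0=\beta$ and $t_M=Y_{MM}$. Summing all optimality conditions gives $t_0+t_M+\sum_lw_lt_l=1$. If $t_0\le0$, then \eqref{eq:flux} makes every $t_j\le0$, which is impossible. Hence $0<t_0\le\dots\le t_M$ and $t_M\in[\frac13,1]$. By reflection, $Y_{00}\in[\frac13,1]$ as well. Equation \eqref{eq:flux} also gives $t_j\le(1+2\varrho_j)t_{j-1}$ and $t_1\ge\varrho_1t_0$. Therefore
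\begin{equation}\label{eq:beta}
\frac1{3\prod_j(1+2\varrho_j)}\le\beta\le\min\Big\{1,\frac1{\varrho_1}\Big\}.
\end{equation}

For $x',x\in\R$ and $y\in\R^{M+1}$, substitute $a=\chi(x')$, $b=-\tanh x$ and $t_j=y_j/\sqrt{w_j\kappa_0}$. Define
\begin{align*}
\mathcal S(x',y,x)={}&-\psi(t_0-a)-\psi(t_M-b)-\sum_{j=1}^M\varrho_j\,\psi\Big(\frac{t_j-t_{j-1}}{\varrho_j}\Big)-\frac{\|y\|^2}{2\kappa_0}\\
&+\tfrac12(1-Y_{00})a^2+\tfrac12(1-Y_{MM})b^2-\beta a .
\end{align*}
At the minimizer of $\mathcal E$, every argument of $\psi$ lies in $[-3,3]$. There the first line has the same value and gradient as $-\mathcal E$. Since it is concave in $y$, \eqref{eq:minE} gives
\begin{equation}\label{eq:maxS}
\max_y\mathcal S(x',y,x)=-\beta\chi(x')(1+\tanh x).
\end{equation}
We call $-\varrho_j\psi((t_j-t_{j-1})/\varrho_j)$ the $j$th \emph{link}. It is concave in $y$, and its Hessian has norm at most
\begin{equation}\label{eq:link}
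\frac{1/w_{j-1}+1/w_j}{\varrho_j\kappa_0}.
\end{equation}

\paragraph{Step 2: two kinds of stage.}
A \emph{long stage} has integer parameters $m,k_0\ge1$ with $mk_0\le\sqrt{\kappa_0}$, and scale $s=1$. It consists of $m$ consecutive groups. Each group has $k_0$ marked nodes of mass $1/(2mk_0)$, followed by two unmarked nodes of mass $1/(4m)$. The \emph{special} edge between these two nodes has resistance $1/(2m)$. All other edges have resistance $1/(4mk_0)$. The resistances sum to at most $1$, so $\beta\ge1/(3e^2)\ge1/23$. The bound \eqref{eq:link} equals $16m^2/\kappa_0$ on special links, and is at most $32$ on all links.

A \emph{weak stage} has an integer scale $s\ge1$. It consists of two unmarked nodes of mass $1/2$, joined by an edge of resistance $s$. By \eqref{eq:beta}, $1/9\le s\beta\le1$. The bound \eqref{eq:link} equals $4/(s\kappa_0)$.

In both kinds, $s\beta\in[1/23,1]$ and $1/(w_j\kappa_0)\le4$ for all $j$.

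\paragraph{Step 3: joining stages.}
Take stages $\mathcal S_1,\dots,\mathcal S_d$ with scales $s_i$ and coefficients $\beta_i$, the first of them long. Set $x_0=s_1=1$ and $s_{d+1}=1$. For $x\in\R^d$ define
\[
\hat f(x,y)=\sum_{i=1}^d\Big[s_i^2\,\mathcal S_i\Big(\frac{x_{i-1}}{s_i},\frac{y^{(i)}}{s_i},\frac{x_i}{s_i}\Big)+\mathcal U_i(x_i)\Big],\qquad
\mathcal U_i(x)=-\int_0^x\chi(|t|)\,\chi(s_{i+1}+1-t)\,dt .
\]
Order the coordinates as $y^{(1)},x_1,y^{(2)},x_2,\dots,y^{(d)},x_d$. Then $\hat f$ is a sum of $C^2$ terms, each depending on one coordinate or on two consecutive ones. Each coordinate occurs in a bounded number of terms. Each term has Hessian bounded by an absolute constant. This follows from Step~2, from the boundedness of $\psi'$, $\psi''$ and of $\chi,\tanh$ with their first two derivatives, and from the fact that rescaling by $s_i$ preserves Hessian bounds. So we can fix an absolute $C_0$ such that $\hat f$ is $(C_0/2)$-smooth.

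Every term has zero gradient when its own coordinates vanish, except the term $-\psi(t_0-1)$ of the first stage. Let $j=\prog(z)+1$. It follows that only the first $j$ partial derivatives of any term can be nonzero at $z$. Moreover, the only term that contributes to $\partial_j$ is the one joining coordinate $j$ to its predecessor, or $-\psi(t_0-1)$ if $j=1$. If $j$ is marked, this contribution has size at most $4\sqrt{2mk_0/\kappa_0}\le6\kappa_0^{-1/4}$.

By \eqref{eq:maxS}, the primal function of $\hat f$ is
\[
\hat\Phi(x)=\sum_{i=1}^d\big[-s_i^2\beta_i\,\chi(x_{i-1}/s_i)\big(1+\tanh(x_i/s_i)\big)+\mathcal U_i(x_i)\big].
\]
We have $\hat\Phi(0)\le0$ and $\hat\Phi\ge-\sum_i(2s_i+2s_{i+1})\ge-4\sum_{i\le d}s_i$.

Suppose that $x_d=0$, and let $i\ge1$ be the first index with $x_i<s_{i+1}$. Then $\chi(x_{i-1}/s_i)=1$. Every term of $\hat\Phi$ is nonincreasing in $x_i$, so
\[
-\partial_i\hat\Phi(x)\ge\frac{s_i\beta_i}{\cosh^2(x_i/s_i)}+\chi(|x_i|)\ge\min\Big\{\frac1{23\cosh^21},1\Big\}\ge\frac1{60}.
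\]

\paragraph{Step 4: scaling.}
Put $\eta=120\eps$ and $f(z)=(\eta^2/L_0)\hat f(L_0z/\eta)$. This multiplies gradients by $\eta$ and Hessians by $L_0$. Hence $f$ is $(L/2)$-smooth, and $\|\nabla\Phi(x)\|\ge2\eps$ when $x_d=0$. The function $f$ contains the term $-\frac\mu2\|y\|^2$, and all its other terms are concave in $y$. We may take $G=6\eta\kappa_0^{-1/4}$. The first coordinate is marked, so $\|\nabla f(0)\|\le G\le\eps$ once $\kappa$ is large. The primal gap is at most $\Delta$ provided that
\[
\sum_{i\le d}s_i\le N_0:=\frac{L_0\Delta}{4\eta^2},
\]
and $N_0$ is a constant multiple of $N$. It remains to choose the stages.

If $h\ge16$, use $\lfloor N_0\rfloor$ long stages with $m=\min\{\lfloor\sqrt h/4\rfloor,\lfloor\sqrt{\kappa_0}\rfloor\}$ and $k_0=\lfloor\sqrt{\kappa_0}/m\rfloor$. Declare the special links private. Their smoothness is at most $16m^2\mu\le h\mu$. Here $P=m\lfloor N_0\rfloor$ and $k=k_0$. We have $m\ge c\sqrt h$ because $h\le\kappa$, and $mk_0\ge\sqrt{\kappa_0}/2$.

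If $h<16$, let $s=\lceil16/h\rceil$ and $P=\lfloor N_0/(2s)\rfloor$. Repeat the following pattern $P$ times: $s$ long stages with $m=1$ and $k_0=\lfloor\sqrt{\kappa_0}\rfloor$, then one weak stage of scale $s$. Declare only the links of the weak stages private. Their smoothness is at most $4\mu/s\le h\mu$. Here $k=sk_0$.

In both cases $P\ge\max\{2,c\varphi(h)N\}$ and $Pk\ge c\sqrt\kappa N$. Let $f^0$ be $f$ without its private links. Properties (a)--(c) now follow from Steps 3 and~4. \qed

\subsection{Proof of Lemma~\ref{lem:obs}}
By Lemma~\ref{lem:chain}(a), on every instance below the last coordinate of the output must be nonzero with probability at least $3/4$.

\paragraph{Part (i).}
Take $f$ from Lemma~\ref{lem:chain} with $h=16$. Some client $u$ is at distance at least $D/2$ from the output client. Let $f_u=f+(n-1)\langle\nabla f(0),\cdot\rangle$, and let $f_i=f-\langle\nabla f(0),\cdot\rangle$ for $i\ne u$. Use exact gradients. Then \eqref{eq:delta} holds for every $\delta\ge0$. By induction, a query of a client $i\neq u$ that is not preceded by a query of $u$ is made at $0$ and returns $0$. So the output is $0$ if $T<D/2$.

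\paragraph{Distributing the links.}
Give the link $\pi_l$ to a set $A_l$ of at least $an$ clients, by setting
\[
f_i=f^0+\sum_{l:\ i\in A_l}\frac n{|A_l|}\pi_l .
\]
These functions average to $f$ and are $\mu$-strongly concave in $y$. The links act on disjoint coordinates, so $f_i-f$ is $(h\mu/a)$-smooth. If $h=a\delta/(4\mu)$, this constant is $\delta/4\le L/2$, and Assumption~\ref{as:2} and \eqref{eq:delta} hold. If every $A_l$ contains all clients, then $f_i=f$, and they hold for any $h$.

Attach an independent Bernoulli$(q)$ coin $\xi$ to each of the $nKT$ query slots, where $q=G^2/(G^2+\sigma^2)$. A query of client $i$ at $z$ returns $\nabla f_i(z)$ with one change: if coordinate $\prog(z)+1$ is marked, that entry is multiplied by $\xi/q$. The answer is unbiased, and its variance is at most $G^2(1-q)/q=\sigma^2$.

Say that a query \emph{discovers} $j$ if its point has progress $j-1$ and its answer has progress $j$. By Lemma~\ref{lem:chain}, a marked coordinate is discovered only when $\xi=1$, and $j_l$ is discovered only by a client of $A_l$. We use the following fact.

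\begin{quote}
$(*)$ If an answer has progress $j'$, then there are queries $Q_1,\dots,Q_{j'}$, each preceding the next, such that $Q_j$ discovers $j$. The last of them equals or precedes the given query.
\end{quote}
To see this, consider the queries that equal or precede the given one and whose answers have progress at least $j'$. Choose one that no other of them precedes. Its point has progress less than $j'$, because the algorithm is zero-respecting. An answer exceeds the progress of its point by at most one, so this query discovers $j'$. If $j'>1$, it is preceded by a query whose answer has progress at least $j'-1$, and we repeat the argument with $j'-1$.

\paragraph{Part (ii).}
Let $h=a\delta/(4\mu)$. If $\varphi(h)N$ is below the constant required in Lemma~\ref{lem:chain}, then $N\varphi(a\delta/\mu)\dist(A,A')\le CD$, and (i) applies. Otherwise give the odd links to $A$ and the even links to $A'$. With positive probability some answer reaches the last coordinate. The sequence in $(*)$ then passes between $A$ and $A'$ at least $P-1$ times. Hence $T\ge(P-1)\dist(A,A')\ge cN\varphi(a\delta/\mu)\dist(A,A')$.

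\paragraph{Part (iii).}
First consider any instance of Lemma~\ref{lem:chain} with $P\ge3(2+\ln n)$, in which all links are given to one set $A$. Put
\[
\tau=\frac1{qK},\qquad \Theta=\min_{v,r}\Big\{\frac{\dist(v,A)}k+r+\frac\tau{|B(v,r)|}\Big\}\le\tau .
\]
We claim that
\begin{equation}\label{eq:Theta}
T\log(2n)\ge cPk\Theta .
\end{equation}
Call the \emph{level} at a given time the number of marked coordinates up to the largest progress of any answer so far. The final level has expectation at least $3Pk/4$.

Suppose that $\Theta<4$. Within one round, the sequence in $(*)$ stays at one client. So the level rises by at most the largest number of successful coins that a single client has in that round. By Lemma~\ref{lem:binom}, the expected rise is at most $\ln n+2/\tau\le(4\ln n+2)/\Theta$. This proves \eqref{eq:Theta}.

Suppose that $\Theta\ge4$, and put $r+1=\lfloor\Theta/4\rfloor\ge\Theta/8$. Divide time into windows of $r+1$ rounds, and group the windows into blocks of $k$. Call a client $v$ \emph{near} if $\dist(v,A)<k(r+1)$. For a near client, $\dist(v,A)/k+r\le\Theta/2$, and hence $\tau/|B(v,r)|\ge\Theta/2$. Let $Z_{v,w}$ be the number of successful coins in $B(v,r)$ during window $w$. It is binomial, with mean at most $(r+1)|B(v,r)|/\tau\le1/2$.

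Fix a block. Apply $(*)$ to an answer of largest progress at the end of the block. Keep only the queries $Q_j$ whose index $j$ exceeds the largest progress before the block. All of them lie in the block. If none of them discovers one of $j_1,\dots,j_P$, then the level rises by at most $k$. Otherwise one of them is made in $A$, and so all of them are made by near clients. Those that fall in a single window lie within distance $r$ of the first among them. In either case the level rises by at most
\[
k+\sum_{w}\max_{v\text{ near}}Z_{v,w},
\]
where $w$ runs over the $k$ windows of the block. By Lemma~\ref{lem:binom}, this has expectation at most $k(2+\ln n)$. Therefore
\[
\Big\lceil\frac T{k(r+1)}\Big\rceil\ge\frac{3P}{4(2+\ln n)}\ge2 ,
\]
and \eqref{eq:Theta} follows.

We have $\tau=(1+\sigma^2/G^2)/K\ge c(1/K+S/\sqrt\kappa)$ and $Pk\ge c\sqrt\kappa N$. So \eqref{eq:Theta} gives
\begin{equation}\label{eq:final}
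T\log(2n)\ge c\min_v\{P\dist(v,A)+N\Lambda_v\}.
\end{equation}
If $\varphi_\delta N\ge C\log(2n)$ with $C$ large enough, use $a=1/2$ and $h=\delta/(8\mu)$. Then $P\ge c\varphi_\delta N\ge3(2+\ln n)$, and \eqref{eq:final} is the claim. Otherwise use $h=16$ and give the links to all clients. Then $P\ge cN\ge3(2+\ln n)$, and \eqref{eq:final} reads $T\log(2n)\ge cN\min_v\Lambda_v$. In this case the remaining term satisfies $N\varphi_\delta\dist(v,A)\le CD\log(2n)\le2CT\log(2n)$, by (i). \qed

\section{Toolbox Lemmas}
The facts below are standard or rest on standard arguments. We include short proofs.

\begin{lemma}\label{lem:saddle}
Let $F$ be smooth, $L$-strongly convex in $x$ and $\lambda$-strongly concave in $y$, and let $z^*$ be its saddle point. The operator $\mathcal G=(\nabla_xF,-\nabla_yF)$ satisfies
\begin{equation}\label{eq:mono}
\langle\mathcal G(z)-\mathcal G(z'),z-z'\rangle\ge L\|x-x'\|^2+\lambda\|y-y'\|^2 .
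\end{equation}
Hence $\min\{L,\lambda\}\|z-z'\|\le\|\nabla F(z)-\nabla F(z')\|$. If $\lambda=\mu$, then $\|z-z^*\|_*\le\|\nabla F(z)\|/\sqrt\mu$. Moreover, under Assumption~\ref{as:2},
$\|\nabla\Phi(x)\|\le\|\nabla_xf(z)\|+\kappa\|\nabla_yf(z)\|$ for all $z=(x,y)$.
\end{lemma}
\begin{proof}
Add the strong convexity and strong concavity inequalities based at $z$ and at $z'$ to get \eqref{eq:mono}. The next two claims follow by Cauchy--Schwarz. For the last, let $y^*(x)$ maximize $f(x,\cdot)$. Danskin's theorem gives $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and strong concavity gives $\|y-y^*(x)\|\le\|\nabla_yf(z)\|/\mu$.
\end{proof}

\begin{lemma}\label{lem:binom}
The maximum of at most $n$ binomial variables, each of mean at most $m$, has expectation at most $\ln n+2m$.
\end{lemma}
\begin{proof}
Each variable satisfies $\E e^{Z}\le e^{(e-1)m}$. By Jensen's inequality, $\E\max Z\le\ln\sum\E e^Z$.
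\end{proof}

\begin{lemma}[cf.\ \cite{CFM94}]\label{lem:diam}
Under Assumption~\ref{as:4}, $D\le1+\ln(2n)/\sqrt p$.
\end{lemma}
\begin{proof}
If $p=1$, the graph is complete. Otherwise let $b=\sqrt{1-p}$, and let $C_k$ be the Chebyshev polynomial of degree $k$. Then $C_k(1/b)=\cosh(k\operatorname{artanh}\sqrt p)\ge e^{k\sqrt p}/2$. For $k>\ln(2n)/\sqrt p$, the matrix $C_k(W/b)/C_k(1/b)$ differs from $\frac1n\mathbf 1\mathbf 1^\top$ by less than $1/n$ in operator norm. All its entries are then positive, which forces $D\le k$.
\end{proof}

\begin{lemma}[Ball growing, cf.\ \cite{LR99}]\label{lem:sep}
There are two sets of at least $n/8$ clients each, at distance at least $\rh/(2\log_2(2n))$.
\end{lemma}
\begin{proof}
Let $d=\lfloor(\rh-1)/\log_2(2n)\rfloor$. It suffices to reach distance $d+1$. Start with the set $U$ of all clients. While $U$ is nonempty, pick $u\in U$ and the least $j\ge0$ with
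\[
|U\cap B(u,(j+1)d)|\le2|U\cap B(u,jd)| .
\]
Necessarily $j\le\log_2n$. Call $U\cap B(u,jd)$ a core, and delete $B(u,(j+1)d)$ from $U$. The cores are at pairwise distance at least $d+1$, and together they contain at least $n/2$ clients.

If every core has at most $n/4$ clients, collect cores until their total first reaches $n/8$. The remaining cores form the second set. Otherwise some core, with center $u$, has more than $n/4$ clients. At least $n/2$ clients lie outside $B(u,\rh-1)$, and their distance from this core is at least $\rh-d\log_2n\ge d+1$.
\end{proof}

\begin{lemma}\label{lem:expander}
For every integer $\ell\ge2$ and every even $m\ge4$, there is a network with $n=\Theta(m\ell)$ clients that satisfies Assumption~\ref{as:4} with $p=c/\ell^2$, and on which $T^\star$ is at least a constant times the expression inside $\tO$ in \eqref{eq:spectral}.
\end{lemma}
\begin{proof}
There is a $3$-regular graph on $m$ vertices whose Laplacian has spectral gap at least an absolute constant~\cite{HLW06}. Replace each of its edges by a path of $\ell$ edges.

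Let $u$ be a function on the new graph, and let $\bar u$ be its mean over the original vertices. Let $E_e$ be the sum of its squared increments along the path $e$, and put $E=\sum_eE_e$. Two values on the path $e$ differ by at most $\sqrt{\ell E_e}$. The spectral gap therefore gives $\sum_{i\text{ original}}(u_i-\bar u)^2\le C\ell E$. A vertex $j$ on a path $e$ with endpoint $i$ satisfies $(u_j-\bar u)^2\le2(u_i-\bar u)^2+2\ell E_e$. Summing gives $\sum_j(u_j-\bar u)^2\le C\ell^2E$. So the new Laplacian $\mathcal L$ has gap at least $c/\ell^2$, and $W=\mathrm{Id}-\mathcal L/6$ satisfies Assumption~\ref{as:4} with $p=c/\ell^2$.

For $r<\ell$, every ball of radius $r$ has at most $4r+1$ vertices. Since $n\ge6\ell-2$, this gives $D\ge\rh\ge\ell/2$. By \eqref{eq:Hrange}, $H_v\ge\ell\varphi_\delta/4$. The expression minimized in $\Lambda_v$ is always at least $\sqrt\kappa/K+S/n$. It is also at least $S$ for $r=0$, at least $\sqrt\kappa r+S/(5r)\ge c\kappa^{1/4}\sqrt S$ for $1\le r<\ell$, and at least $\sqrt\kappa\,\ell$ for $r\ge\ell$.
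\end{proof}

\end{document}
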